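# A STRONGLY CONVERGENT CONSTRAINED FORWARD-BACKWARD ALGORITHM WITHOUT LIPSCHITZ-CONTINUOUS GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many recovery problems amount to minimizing a sum $f+g$ of convex functions over a closed convex subset $C$ of a Hilbert space. A forward-backward method with a Douglas-Rachford inner loop is known to converge weakly when $\nabla g$ is Lipschitz-continuous and the inner loops are long enough. We modify this method so that it needs no Lipschitz condition and sets its own inner loop lengths. We assume that a Kuhn-Tucker pair exists, that $g$ is Fréchet differentiable on the interior of its domain, that a point of $C$ in this interior is known, and that $g$ has no subgradient at points of $C$ outside this interior. The iterates then converge strongly. If $\nabla g$ is also $\nu$-Hölder continuous near the limit, with $0<\nu\le1$, a Kuhn-Tucker residual of at most $\varepsilon$ is certified after $o(\varepsilon^{-2/(1+3\nu)})$ evaluations of $(g,\nabla g)$ and $o(\varepsilon^{-1})$ proximal steps on $f$. The algorithm uses no smoothness constant, and no deterministic method can guarantee a smaller order for either count.

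## 1. INTRODUCTION

Variational methods in signal and image recovery combine three kinds of information. A function $g$ measures the fit to the observations. A possibly non-smooth function $f$ expresses a prior, such as sparsity in a frame. A set $C$ encodes hard constraints, such as the range of the pixel values. Let $\mathcal H$ be a real Hilbert space and let $\Gamma_0(\mathcal H)$ be the class of proper lower semi-continuous convex functions on $\mathcal H$. We consider the following problem.

**Problem 1.1** Let $C\subset\mathcal H$ be nonempty, closed and convex, and let $f,g\in\Gamma_0(\mathcal H)$. Minimize $f+g$ over $C$.

We denote by $\iota_C$, $N_C$ and $P_C$ the indicator function, the normal cone and the projector of $C$. The conjugate of $f$ is $f^*$, and $\operatorname{prox}_f x$ is the minimizer of $f+\frac12\|\cdot-x\|^2$.

Pustelnik, Chaux and Pesquet [1] solve Problem 1.1 by forward-backward iterations in which $\operatorname{prox}_{\iota_C+\gamma f}$ is approximated by $M_n$ Douglas-Rachford steps; see also [2]. They assume that a solution exists, that $C$ meets $\operatorname{int}\operatorname{dom}f$, and that $g$ is differentiable with a Lipschitz-continuous gradient on $C$. Their conclusion is weak convergence, for unspecified counts $M_n$ large enough to make the errors summable. They identify the Lipschitz condition as a major limitation. To cope with it, they replace $g$ by a smoother lower approximation, which may change the solution.

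Several parts of this result have since been improved. Inner loops can be avoided by three-operator splitting [3], or given a fixed length by warm starts [4]. Both approaches keep the Lipschitz condition. Line searches relax it to uniform continuity of the gradient on suitable sets, for two-term problems and with weak convergence [5, 6]. Adaptive step-sizes handle three terms in finite dimension when the gradient is locally Lipschitz-continuous everywhere [7]. Bregman methods [8] allow singular gradients, but require a compatible kernel and its proximity operator. Acceleration does not by itself give strong convergence [9].

On the quantitative side, the universal method [10] adapts to Hölder-continuous gradients. Sliding methods [11, 12, 13] bound the number of calls to each term separately, for errors in value. Separate counts for approximate Kuhn-Tucker points are given in [14], up to logarithmic factors. Reductions yielding residual bounds without such factors appear in [15] for minimization and in [16] for saddle-point problems. These bounds rest on a global Lipschitz or Hölder condition.

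No such condition is imposed here. Define on $\mathcal H\times\mathcal H$ the Kuhn-Tucker operator
$$T(x,u)=\big(\partial g(x)+N_C(x)+u\big)\times\big(\partial f^*(u)-x\big).\tag{1}$$
If $0\in T(x,u)$, then $x$ solves Problem 1.1. The *residual* of a pair $p$ is $\operatorname{res}(p)=\operatorname{dist}(0,Tp)$. The following assumption is in force throughout.

**Assumption 1.2**

(i) $g$ is Fréchet differentiable on $\Omega=\operatorname{int}\operatorname{dom}g$, a point $x_0\in C\cap\Omega$ is given, and $\partial g(x)=\emptyset$ for every $x\in C\setminus\Omega$.

(ii) The set $Z$ of zeros of $T$ is nonempty.

The assumptions of [1] imply (i) and, by the sum rule, (ii). Condition (i) allows every finite Fréchet differentiable convex function, as well as logarithmic, square-root and entropy terms. An *evaluation of $g$* at $x$ reports whether $x\in\Omega$ and, if so, returns $g(x)$ and $\nabla g(x)$. Unlike [1], we use function values. A *proximal step* is one computation of $\operatorname{prox}_{\gamma f}$ for some $\gamma>0$.

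Our main result, Theorem 4.2, concerns a modified nested algorithm which needs no constant of the problem.

- Under Assumption 1.2 alone, it converges strongly to the point of $Z$ nearest to the initial pair.
- If $\nabla g$ is $\nu$-Hölder continuous near the primal limit, it certifies a residual of at most $\varepsilon$ after $o(\varepsilon^{-2/(1+3\nu)})$ evaluations of $g$ and $o(\varepsilon^{-1})$ proximal steps, as $\varepsilon\to0$. In the setting of [1], the best residual after $N$ evaluations of $g$ is thus $o(N^{-2})$.

Proposition 4.4 shows that, in infinite dimension, no deterministic method can guarantee a smaller order for either count. To our knowledge, no earlier splitting method for Problem 1.1 is known to converge under Assumption 1.2 alone. Nor do we know of one combining strong convergence with these counts, even when $f=0$ and $C=\mathcal H$.

Several ingredients are borrowed. Warm-started and averaged inner loops come from [4, 11], and updates on different time scales are studied in [17]. The line search with a tolerance is that of [10]. Geometric sequences of regularization parameters are used in [15, 16] to reduce residuals. Obtaining strong convergence through Tikhonov regularization is classical [18].

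Section 2 gives some properties of resolvents and builds a Lipschitz-continuous extension of $g$. Section 3 analyzes the nested iteration. Section 4 presents the complete method, its convergence and the lower bounds. Section 5 applies it to restoration models with signal-dependent noise.

## 2. SOME PROPERTIES OF RESOLVENTS AND AN EXTENSION OF $g$

### 2.1 Resolvents

We use the following standard facts [19].

- A function in $\Gamma_0(\mathcal H)$ is continuous and subdifferentiable on the interior of its domain. If it is Fréchet differentiable there, its gradient is continuous there. The graph of its subdifferential is sequentially closed for the strong $\times$ weak topology.
- The subdifferential sum rule holds when the domain of one function meets the interior of the domain of the other.
- The sum of a subdifferential and a bounded skew linear operator is maximally monotone. In particular, $T$ is maximally monotone.
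- If $S$ is maximally monotone and $\lambda>0$, then $J_{\lambda S}=(\mathrm{Id}+\lambda S)^{-1}$ and $\mathrm{Id}-J_{\lambda S}$ are everywhere defined and nonexpansive. If $S$ has zeros, then $J_{\lambda S}p$ converges strongly, as $\lambda\to+\infty$, to the zero of $S$ nearest to $p$.

**Proposition 2.1** *Let $S$ be maximally monotone and let $e\in Sq$. Then, for all $p$ and all $\lambda>0$,*
$$\|p-J_{\lambda S}p\|\le\|p-q\|+\lambda\|e\|.$$

*Proof.* Since $q=J_{\lambda S}(q+\lambda e)$, we have $\|q-J_{\lambda S}q\|\le\lambda\|e\|$. The result follows because $\mathrm{Id}-J_{\lambda S}$ is nonexpansive. ∎

### 2.2 Radial extension

The quadratic extension in [1] relies on a separable structure. We use instead an extension along the rays issued from $x_0$. Searches along such rays also underlie Renegar's subgradient methods [20].

For $x\in\Omega$, set
$$\ell_x=g(x)+\langle\nabla g(x),\cdot-x\rangle,\qquad D(x)=g(x_0)-\ell_x(x_0).$$
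The function $D$ is nonnegative and continuous on $\Omega$, and $D(x_0)=0$. For $\theta>0$, let $\mathcal A_\theta$ be the set of continuous affine functions $\ell\le g$ such that $\ell(x_0)\ge g(x_0)-\theta$. Define
$$g_\theta=\sup_{\ell\in\mathcal A_\theta}\ell,\qquad\Omega_\theta=\{x\in\Omega\mid D(x)\le\theta\}.$$

For $y\in C$ and $\delta>0$, the procedure $\operatorname{Cut}(y,\delta)$ is as follows. If $y\in\Omega_\theta$, return $\ell_y$. Otherwise, put $y_\sigma=x_0+\sigma(y-x_0)$ and bisect the interval $[0,1]$, keeping $y_\sigma\in\Omega_\theta$ at the left endpoint and $y_\sigma\notin\Omega_\theta$ at the right endpoint. As soon as the left endpoint $\sigma$ satisfies
$$\theta-D(y_\sigma)\le\sigma\delta,\tag{2}$$
return $\ell_{y_\sigma}$. This procedure evaluates $g$ only on $C$.

**Proposition 2.2** *Let $\theta>0$.*

(i) *There is $M>0$ such that $\|\nabla\ell\|\le M$ for all $\ell\in\mathcal A_\theta$. Hence $g_\theta$ is finite, convex and $M$-Lipschitz continuous.*

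(ii) *If $x\in\Omega_\theta$, then $\ell_x\in\mathcal A_\theta$, $g_\theta(x)=g(x)$ and $\partial g_\theta(x)=\{\nabla g(x)\}$.*

(iii) *$\operatorname{Cut}(y,\delta)$ terminates and returns $\ell\in\mathcal A_\theta$ such that $g_\theta(y)\le\ell(y)+\delta$.*

*Proof.* (i) Choose $\varrho>0$ such that $g\le g(x_0)+1$ on the closed ball of radius $\varrho$ about $x_0$. For $\ell\in\mathcal A_\theta$, we get $\ell(x_0)+\varrho\|\nabla\ell\|\le g(x_0)+1$. We can thus take $M=(1+\theta)/\varrho$.

(ii) By definition $\ell_x\in\mathcal A_\theta$, so $\ell_x\le g_\theta\le g$, with equalities at $x$. Hence $\nabla g(x)\in\partial g_\theta(x)\subset\partial g(x)$.

(iii) Suppose that the bisection never stops. Both endpoints then converge to some $\bar\sigma$, and $\bar y=y_{\bar\sigma}\in C$. By (i) and (ii), the gradients at the left endpoints are bounded. A weak cluster point of them belongs to $\partial g(\bar y)$, so $\bar y\in\Omega$ by Assumption 1.2(i). The points associated with the right endpoints therefore eventually lie in $\Omega$, where they satisfy $D>\theta$. By continuity $D(\bar y)=\theta$, and so $\bar\sigma>0$. But then (2) eventually holds, which is a contradiction.

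The claimed inequality is clear if $y\in\Omega_\theta$. Otherwise, let $\ell=\ell_{y_\sigma}$ be the output, and note that (2) forces $\sigma>0$. For $\ell'\in\mathcal A_\theta$, the affine function $h=\ell'-\ell$ satisfies $h(y_\sigma)\le0$ and $h(x_0)\ge D(y_\sigma)-\theta\ge-\sigma\delta$. Therefore
$$\sigma h(y)=h(y_\sigma)-(1-\sigma)h(x_0)\le\sigma\delta.$$
It remains to take the supremum over $\ell'$. ∎

Let $T_\theta$ be the operator (1) with $g_\theta$ in place of $g$. It is maximally monotone and, by (ii),
$$T_\theta=T\quad\text{on }\Omega_\theta\times\mathcal H.\tag{3}$$

## 3. COMPUTATION OF $J_{\lambda T_\theta}$

Let $\theta,\lambda>0$ and $c=(c_1,c_2)\in\mathcal H\times\mathcal H$. We approximate
$$p^*=(x^*,u^*)=J_{\lambda T_\theta}c$$
by a nested iteration. Its other inputs are a starting pair $p=(x,u)\in C\times\mathcal H$, a horizon $K\in\{2^i\mid i\in\mathbb Z\}$ and a tolerance $r>0$. Set
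$$\mu=1/\lambda,\qquad\tau=\min\{1,K\},\qquad\eta=r^2/K,\qquad\varphi=f^*+\tfrac\mu2\|\cdot-c_2\|^2.$$

It is convenient to place the iterations on the time interval $[0,K[$, on which two step functions $y$ and $b$ are built. A forward step with step-size $\gamma$ occupies an interval of length $\gamma$. A Douglas-Rachford step occupies a *period* $[(m-1)\tau,m\tau[$, where $m$ is an integer. Either loop can thus be the inner one, depending on whether $\gamma>\tau$ or $\gamma<\tau$.

To *close* a period $I$ means to compute the mean $\bar y$ of $y$ over $I$ and to set
$$b=\operatorname{prox}_\varphi(2\bar y-z)\ \text{ on }I,\qquad w=2\bar y-z-b,\qquad z\leftarrow z+\tau(w-\bar y).\tag{4}$$
Since $w=\operatorname{prox}_{\varphi^*}(2\bar y-z)$, this is a Douglas-Rachford update. It costs one proximal step, because Moreau's identity gives $b=(\zeta-\operatorname{prox}_{(1+\mu)f}\zeta)/(1+\mu)$ with $\zeta=2\bar y-z+\mu c_2$.

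**Algorithm 3.1**

① Set $t=0$, $v=x$, $z=x-u$ and $\gamma=\tau$.

② Set
$$s=\frac{tx+\gamma v}{t+\gamma},\qquad\delta=\frac{\eta\gamma}{2(t+\gamma)},\qquad\ell=\operatorname{Cut}(s,\delta),\qquad x'=v-\gamma\nabla\ell.$$

③ Divide $[t,t+\gamma[$ at the multiples of $\tau$. On each piece, from left to right, set
$$y=P_C\Big(\frac{x'+\gamma z+\gamma\mu c_1}{1+\gamma+\gamma\mu}\Big).$$
After each piece except the last, close the period just completed.

④ Let $v^+$ be the mean of $y$ over $[t,t+\gamma[$, and let $x^+=(tx+\gamma v^+)/(t+\gamma)$. If $x^+\notin\Omega_\theta$ and $\gamma>\min\{1,\eta\}/\theta$, reject. Otherwise, set $\ell^+=\operatorname{Cut}(x^+,\delta)$ and accept if and only if
$$(t+\gamma)\big(\ell^+(x^+)-\ell(x^+)\big)\le\tfrac12\|v^+-v\|^2+\eta\gamma.\tag{5}$$

⑤ On rejection, undo Step ③, halve $\gamma$ and go to ②.

⑥ On acceptance, replace $(t,x,v)$ by $(t+\gamma,x^+,v^+)$. If a period ends at $t$, close it. If $t=K$, return the mean of $(y,b)$ over $[0,K[$. Otherwise, double $\gamma$ if $t$ is a multiple of $2\gamma$, and go to ②.

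The output is denoted by $\mathcal J(\theta,\lambda,c;p,K,r)$, and a pass through ②–④ is called a *trial*. In every trial, $\gamma$ is a power of two dividing both $t$ and $K$, so $t+\gamma\le K$. The points $x,v,s,y,v^+,x^+$ all lie in $C$.

In contrast with [1], the variable $z$ is not reset after a forward step. The inner errors then telescope, as the next proof shows.

**Proposition 3.2** *Algorithm 3.1 terminates. It uses at most $7\max\{1,K\}$ proximal steps, and at most $6\max\{1,K\}$ projections in addition to one per trial. With $R=\|p-p^*\|+r$, its output satisfies*
$$\|\mathcal J(\theta,\lambda,c;p,K,r)-p^*\|\le\sqrt{2\lambda/K}\,R.\tag{6}$$

*Proof. Termination and cost.* Put $\Delta=\|v^+-v\|$, so that $\|x^+-s\|=\gamma\Delta/(t+\gamma)$. We have $\ell^+(s)\le g_\theta(s)\le\ell(s)+\delta$. By Proposition 2.2(i), the left side of (5) is therefore at most
$$\tfrac12\eta\gamma+2M\gamma\Delta\le\tfrac12\eta\gamma+2M^2\gamma^2+\tfrac12\Delta^2.$$
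So every trial with $\gamma\le\min\{\eta/(4M^2),1/\theta,\eta/\theta\}$ is accepted. Hence $\gamma$ stays bounded away from zero, and the algorithm terminates.

The step-sizes tried at a given $t>0$ add up to at most four times the last accepted one. Those tried at $t=0$ add up to at most $2\tau$. The total over all trials is thus at most $6K$. Step ③ uses at most $\gamma/\tau$ proximal steps and $1+\gamma/\tau$ projections, and Step ⑥ closes at most $K/\tau$ periods in all. Since $K/\tau=\max\{1,K\}$, the counts follow.

*The projection.* By definition of $p^*$, we have $x^*\in\partial\varphi(u^*)$, and there is $\xi\in\partial g_\theta(x^*)$ such that
$$-\xi-u^*-\mu(x^*-c_1)\in N_C(x^*).$$
Step ③ gives
$$-\nabla\ell-(y-v)/\gamma-(y-z)-\mu(y-c_1)\in N_C(y).$$
Set $z^*=x^*-u^*$. By monotonicity of $N_C$, at every time,
$$\mu\|y-x^*\|^2+\Phi(y)+\Psi(y)\le0,\tag{7}$$
where
$$\Phi(y)=\Big\langle\nabla\ell-\xi+\frac{y-v}{\gamma},\,y-x^*\Big\rangle,$$
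$$\Psi(y)=\langle y-z-u^*,y-x^*\rangle=\|y-x^*\|^2-\langle z-z^*,y-x^*\rangle.$$
Both functions are convex. The first is fixed during a trial, and the second during a period.

*The forward step.* Let
$$G=g_\theta-g_\theta(x^*)-\langle\xi,\cdot-x^*\rangle\ge0,\qquad W=tG(x)+\tfrac12\|v-x^*\|^2.$$
For an accepted trial, (5) and Proposition 2.2(iii) give
$$(t+\gamma)g_\theta(x^+)\le t\ell(x)+\gamma\ell(v^+)+\tfrac12\Delta^2+\tfrac32\eta\gamma.$$
Moreover, $\ell(x)\le g_\theta(x)$ and $\ell(v^+)\le g_\theta(x^*)+\langle\nabla\ell,v^+-x^*\rangle$. Hence
$$(t+\gamma)G(x^+)-tG(x)\le\gamma\langle\nabla\ell-\xi,v^+-x^*\rangle+\tfrac12\Delta^2+\tfrac32\eta\gamma.$$
We also have the identity
$$\langle v^+-v,v^+-x^*\rangle=\tfrac12\Delta^2+\tfrac12\|v^+-x^*\|^2-\tfrac12\|v-x^*\|^2.\tag{8}$$
Combining these with Jensen's inequality, the new value $W^+$ satisfies
$$W^+-W\le\gamma\Phi(v^+)+\tfrac32\eta\gamma\le\int_t^{t+\gamma}\Phi(y)+\tfrac32\eta\gamma.\tag{9}$$

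*The Douglas-Rachford step.* In (4), put $d=\bar y-w$. Then $b=\bar y-z+d$, $w\in\partial\varphi(b)$, and the new value of $z$ is $z^+=z-\tau d$. Since $\varphi$ is $\mu$-strongly convex,
$$\mu\|b-u^*\|^2\le\langle b-u^*,w-x^*\rangle=\Psi(\bar y)+\langle d,z-z^*\rangle-\|d\|^2.$$
Multiply by $\tau$ and expand $\|z^+-z^*\|^2$. As $\tau\le1$, we obtain
$$\tau\mu\|b-u^*\|^2+\tfrac12\|z^+-z^*\|^2-\tfrac12\|z-z^*\|^2\le\tau\Psi(\bar y)\le\int_I\Psi(y).\tag{10}$$

*Summation.* The initial values $W_0$ and $z_0$ satisfy
$$W_0+\tfrac12\|z_0-z^*\|^2+\tfrac32\eta K\le\tfrac32\|p-p^*\|^2+\tfrac32r^2\le\tfrac32R^2.\tag{11}$$
Integrate (7) over $[0,K[$, and sum (9) over the accepted trials and (10) over the periods. This gives
$$\mu\int_0^K\|(y,b)-p^*\|^2\le\tfrac32R^2.$$
Jensen's inequality yields (6). ∎

We now bound the number of evaluations of $g$. Only the behaviour of $g$ near $x^*$ matters.

**Proposition 3.3** *Let $R$ be as above and let $U=\{x\in C\mid\|x-x^*\|\le6R\}$. Let $L>0$, $\nu\in\,]0,1]$ and $\alpha=2/(1+3\nu)$. Suppose that $U\subset\Omega_\theta$, that $\theta\ge\max\{1,L^2\}$, and that*
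$$\|\nabla g(x_1)-\nabla g(x_2)\|\le L\|x_1-x_2\|^\nu\qquad(x_1,x_2\in U).$$
*Then each trial uses at most two evaluations of $g$, and the number of trials is at most*
$$15\,(LKr^{\nu-1})^\alpha+2\log_2(K/\tau)+2.\tag{12}$$

*Proof. Localization.* We always have $\Psi\ge-\frac14\|z-z^*\|^2$, and a period has length at most one. Apply this bound on the current unclosed period and (10) on the closed ones. We get
$$\int_0^{t'}\Psi(y)\ge-\tfrac12\|z_0-z^*\|^2$$
for $t'=t$ and for $t'=t+\gamma$, whether or not the current trial is accepted. Together with (7), (9), (11) and Jensen's inequality, this gives
$$W\le\tfrac32R^2,\qquad W+\gamma\Phi(v^+)\le\tfrac32R^2.\tag{13}$$

The first inequality shows that $\|v-x^*\|\le2R$. The same bound holds for $x$ and $s$, which are convex combinations of past and present values of $v$. In particular $s\in U$, so $\ell=\ell_s$. Also $\xi=\nabla g(x^*)$, whence $\|\nabla\ell-\xi\|\le L(2R)^\nu$. The second inequality in (13) and (8) now give
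$$\tfrac12\|v^+-x^*\|^2\le\tfrac32R^2+\gamma L(2R)^\nu\|v^+-x^*\|.$$
Thus $\|v^+-x^*\|\le2R+2\gamma L(2R)^\nu$, and
$$\|x^+-x^*\|\le2R+\frac{2L\gamma^2}{t+\gamma}(2R)^\nu.\tag{14}$$

*Acceptance.* Suppose that a trial satisfies
$$\frac{L\gamma^{1+\nu}}{(t+\gamma)^\nu}\le(\eta\gamma)^{(1-\nu)/2}.\tag{15}$$
Since $\gamma\le t+\gamma$ and $\eta\gamma\le r^2$, we get $L\gamma^2/(t+\gamma)\le r^{1-\nu}\le(2R)^{1-\nu}$. So $x^+\in U$ by (14), and $\ell^+=\ell_{x^+}$. By the Hölder condition on the segment $[s,x^+]$, the left side of (5) is at most
$$\frac{L\gamma^{1+\nu}\Delta^{1+\nu}}{(1+\nu)(t+\gamma)^\nu}\le\frac{(\eta\gamma)^{(1-\nu)/2}(\Delta^2)^{(1+\nu)/2}}{1+\nu}\le\tfrac12\Delta^2+\eta\gamma.$$
The last step is the weighted arithmetic-geometric mean inequality. The trial is therefore accepted.

If $\gamma\le\min\{1,\eta\}/\theta$, then $L^2\gamma^{1+\nu}\le\min\{1,\eta\}\le\eta^{1-\nu}$. This implies (15), and hence $x^+\in\Omega_\theta$. Consequently Step ④ never starts a bisection, and each trial evaluates $g$ only at $s$ and $x^+$.

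*Counting.* Set
$$\omega=\alpha\nu\le\tfrac12,\qquad\kappa=\big(\eta^{(1-\nu)/2}/L\big)^\alpha,\qquad Q=K^{1-\omega}/\kappa=(LKr^{\nu-1})^\alpha.$$
Attach to each trial the number $\chi=\gamma/(t+\gamma)^\omega$. Condition (15) reads $\chi\le\kappa$. A rejected trial thus has $\chi>\kappa$, and the next trial has $\chi>\kappa/2$.

After an acceptance there are two cases. If $\gamma$ is doubled, $\chi$ is multiplied by at least $2^{1-\omega}\ge\sqrt2$. If $\gamma$ is kept, $\chi$ is multiplied by at least $2^{-\omega}\ge1/\sqrt2$. The second case cannot follow two consecutive trials, because an odd multiple of $\gamma$ is followed by an even one. Hence $\chi>\kappa/3$ from the first rejection on.

From then on, each acceptance increases $t^{1-\omega}$ by at least $(1-\omega)\chi\ge\kappa/6$. There are therefore at most $6Q$ such acceptances. Before the first rejection the step-sizes are $\tau,\tau,2\tau,4\tau,\dots$, which accounts for at most $1+\log_2(K/\tau)$ acceptances.

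Finally, suppose that there is a rejection. The last trial has $t+\gamma=K$ and $\chi>\kappa/3$, so its step-size exceeds $K/(3Q)\ge\tau/(3Q)$. The number of halvings thus exceeds the number of doublings by at most $\log_2(3Q)\le3Q$. Since each doubling follows an acceptance, (12) results. ∎

## 4. PROPOSED MINIMIZATION METHOD

### 4.1 Algorithm

The method works in cycles. Each cycle advances along the curve $\lambda\mapsto J_{\lambda T}p_0$, which yields strong convergence. It then applies resolvents with decreasing parameters to obtain a small residual. The tolerance $r_k$ must tend to zero, but too fast a decrease would raise the cost (12) when $\nu<1$. It is therefore tied to an observed displacement.

Let $(\theta_k)_{k\ge1}$ be any positive sequence tending to $+\infty$, for example $\theta_k=2^k$. Let $m_j$ be the smallest power of two such that $m_j\ge2^7(j+1)^4$. On $\Omega\times\mathcal H$, write $T=A+B$, where
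$$A(x,u)=N_C(x)\times\partial f^*(u),\qquad B(x,u)=(\nabla g(x)+u,\,-x).$$
A resolvent of $A$ costs one projection and one proximal step.

**Algorithm 4.1** Choose $u_0\in\mathcal H$, and set $p_0=(x_0,u_0)$ and $r_1=1$. For $k=1,2,\dots$, perform the following cycle.

① Set $p_k=\mathcal J(\theta_k,2^k,p_0;\ p_{k-1},2^{k+7},r_k)$.

② Set $q_0=p_k$ and, for $j=0,\dots,k^2-1$,
$$q_{j+1}=\mathcal J(\theta_k,2^{k-j},q_j;\ q_j,m_j2^{k-j},2^{-j}r_k).$$

③ Set $r_{k+1}=\|q_1-q_0\|+r_k/2$.

④ Set $q=q_{k^2}$ and $\gamma_k=2^{k-k^2}$. Output
$$\hat p_k=J_{\gamma_kA}(q-\gamma_kBq),\qquad e_k=\frac{q-\hat p_k}{\gamma_k}+B\hat p_k-Bq.$$
If $q$ or $\hat p_k$ lies outside $\Omega\times\mathcal H$, this cycle has no output.

Step ④ is the usual forward-backward-forward certificate [21]. By construction $e_k\in T\hat p_k$, so $\operatorname{res}(\hat p_k)\le\|e_k\|$.

### 4.2 Convergence

**Theorem 4.2** *Suppose that Assumption 1.2 holds, and let $\bar p=(\bar x,\bar u)$ be the point of $Z$ nearest to $p_0$.*

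(i) *Every cycle of Algorithm 4.1 is finite, and $p_k\to\bar p$ strongly. In particular, the first components of $p_k$ lie in $C$ and converge strongly to the solution $\bar x$ of Problem 1.1.*

(ii) *For all large $k$, cycle $k$ has an output $\hat p_k=(\hat x_k,\hat u_k)$, $e_k=(e_k',e_k'')$. We have $\hat p_k\to\bar p$ and $e_k\to0$ strongly, and*
$$\big|g(\hat x_k)+f(\hat x_k+e_k'')-(f+g)(\bar x)\big|=O(\|e_k\|).$$

(iii) *Suppose in addition that $\nabla g$ is $\nu$-Hölder continuous, with $\nu\in\,]0,1]$, on the intersection of $C$ with some neighbourhood of $\bar x$. Let $N_g(\varepsilon)$, $N_f(\varepsilon)$ and $N_C(\varepsilon)$ be the numbers of evaluations of $g$, of proximal steps and of projections made up to the first output with $\|e_k\|\le\varepsilon$. Then, as $\varepsilon\to0$,*
$$N_g(\varepsilon)=o\big(\varepsilon^{-2/(1+3\nu)}\big),\qquad N_f(\varepsilon)=o(\varepsilon^{-1}),\qquad N_C(\varepsilon)=o\big(\varepsilon^{-2/(1+3\nu)}+\varepsilon^{-1}\big).$$

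*Proof.* Each cycle is finite by Proposition 3.2.

*Estimates within a cycle.* Fix $k$, let $J_j$ be the resolvent of $2^{k-j}T_{\theta_k}$, and set
$$\rho_j=2^j\|q_j-J_jq_j\|+r_k\quad(0\le j\le k^2),\qquad R_k=\rho_0.$$
By (6),
$$\|q_{j+1}-J_jq_j\|\le\frac{2^{-j}\rho_j}{8(j+1)^2}.\tag{16}$$
Since $2^{j-k}(q_j-J_jq_j)\in T_{\theta_k}(J_jq_j)$, Proposition 2.1 gives
$$\|q_{j+1}-J_{j+1}q_{j+1}\|\le\|q_{j+1}-J_jq_j\|+\tfrac12\|q_j-J_jq_j\|.$$
Hence $\rho_{j+1}\le\big(1+\frac1{4(j+1)^2}\big)\rho_j$, and
$$\rho_j\le\exp(\pi^2/24)\,R_k\le2R_k.\tag{17}$$
It follows that $\|q_j-J_jq_j\|\le2^{1-j}R_k$ and $\|q_{j+1}-q_j\|\le\frac98\,2^{1-j}R_k$. Thus
$$\|q_j-p_k\|\le7R_k,\qquad\|J_jq_j-p_k\|\le7R_k\qquad(0\le j\le k^2).\tag{18}$$
For $j=0$, (16) and Step ③ give $|r_{k+1}-(R_k-r_k/2)|\le R_k/8$. As $r_k\le R_k$, we deduce
$$R_k\le3r_{k+1},\qquad r_{k+1}\le\tfrac98R_k-\tfrac12r_k.\tag{19}$$

*Proof of* (i). We have $\bar x\in C$ and $\partial g(\bar x)\ne\emptyset$, so $\bar x\in\Omega$. Choose a ball $V\subset\Omega$ centred at $\bar x$ on which $D$ is bounded. For large $k$, $V\subset\Omega_{\theta_k}$, and $T_{\theta_k}=T$ on $V\times\mathcal H$ by (3).

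Let $\tilde p_k=J_{2^kT}p_0$. Then $a_k=\|\tilde p_k-\bar p\|\to0$. For large $k$, it follows that $\tilde p_k=J_{2^kT_{\theta_k}}p_0$ and that $0\in T_{\theta_k}\bar p$. Put $d_k=\|p_k-\bar p\|$ and $S_k=d_{k-1}+r_k$. Estimate (6), applied to Step ①, gives
$$d_k\le\tfrac18S_k+\tfrac98a_k.$$
Proposition 2.1, applied at the zero $\bar p$, gives $R_k\le d_k+r_k$. By (19), $r_{k+1}\le\frac98d_k+\frac58r_k$. Therefore, for large $k$,
$$S_{k+1}\le\tfrac{17}8d_k+\tfrac58r_k\le\tfrac{57}{64}S_k+3a_k.\tag{20}$$
So $S_k\to0$, which proves (i).

We have also shown that $r_k\to0$ and $R_k\to0$. By (18), the points $q_j$ and $J_jq_j$ of cycle $k$ tend to $\bar p$, uniformly in $j$.

*Proof of* (ii). Let $q$ be as in Step ④ and let $q^*=J_{\gamma_kT_{\theta_k}}q$. For large $k$, both lie in $V\times\mathcal H$, and so $q^*=J_{\gamma_kA}(q-\gamma_kBq^*)$. By (17) and nonexpansiveness,
$$\|q-q^*\|\le\gamma_k2^{1-k}R_k,\qquad\|\hat p_k-q^*\|\le\gamma_k\|Bq-Bq^*\|.\tag{21}$$
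Since $B$ is continuous at $\bar p$ and $\gamma_k\le1$, we get $\hat p_k\to\bar p$. Hence there is an output for all large $k$, and
$$\|e_k\|\le2^{1-k}R_k+\|Bq-Bq^*\|+\|B\hat p_k-Bq\|\to0.\tag{22}$$
The inclusion $e_k\in T\hat p_k$ means that $e_k'-\hat u_k\in\partial(g+\iota_C)(\hat x_k)$ and $\hat u_k\in\partial f(\hat x_k+e_k'')$. The subgradient inequalities at these points and at $\bar x$ yield
$$\langle\bar u,e_k''\rangle\le g(\hat x_k)+f(\hat x_k+e_k'')-(f+g)(\bar x)\le\langle e_k',\hat x_k-\bar x\rangle+\langle\hat u_k,e_k''\rangle.$$
This proves (ii).

*Proof of* (iii). Shrink $V$ so that $\nabla g$ is $\nu$-Hölder continuous on $C\cap V$, with constant $L>0$, and put $\alpha=2/(1+3\nu)$. The constants implied below do not depend on $k$, $j$ or $\varepsilon$.

The first components of $q$, $q^*$ and $\hat p_k$ lie in $C$. By (21), $\|q-q^*\|$ and $\|q-\hat p_k\|$ are at most $\gamma_k$ for large $k$. The last two terms of the bound in (22) are thus $O(2^{-\nu(k^2-k)})$. On the other hand, Step ③ ensures that $2^{-k}r_{k+1}\ge4^{-k}$. By (19), there is $k_0$ such that
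$$\|e_k\|\le7\cdot2^{-k}r_{k+1}\qquad(k\ge k_0).\tag{23}$$

In the calls to Algorithm 3.1 made during cycle $k$, the targets $p^*$ tend to $\bar p$ and the numbers $R$ tend to zero, uniformly as $k\to\infty$. For Step ① this follows from $S_k+a_k\to0$, and for Step ② from (17) and (18). Increasing $k_0$, we may thus assume that Proposition 3.3 applies to every call of every cycle $k\ge k_0$.

Since $m_j\le2^8(j+1)^4$, the series $\sum_jm_j2^{-j}$ and $\sum_j(m_j2^{-\nu j})^\alpha$ converge. By Proposition 3.2, cycle $k$ uses $O(2^k)$ proximal steps. By (12), for $k\ge k_0$, the $j$th call in Step ② makes
$$O\big((m_j2^{-\nu j})^\alpha(2^kr_k^{\nu-1})^\alpha+k\big)$$
trials. Step ① obeys the same bound as the call $j=0$. The numbers of trials and of evaluations of $g$ in such a cycle are therefore
$$O\big((2^kr_k^{\nu-1})^\alpha+k^3\big).\tag{24}$$

Let $n=n(\varepsilon)$ be the first $k\ge k_0$ such that $7\cdot2^{-k}r_{k+1}\le\varepsilon$. Then $\|e_n\|\le\varepsilon$ by (23). Since every $r_k$ is positive, $n\to\infty$ as $\varepsilon\to0$. By minimality of $n$,
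$$r_k>2^k\varepsilon/14\qquad(k_0<k\le n).\tag{25}$$
In particular, $2^n\varepsilon\le14r_n\to0$. Hence $N_f(\varepsilon)=O(2^n)=o(\varepsilon^{-1})$, and $n=O(\log(1/\varepsilon))$.

The first $k_0$ cycles have a finite cost which does not depend on $\varepsilon$. Inserting (25) in (24) and using $0<\nu\le1$, we obtain
$$N_g(\varepsilon)=O\Big(\sum_{k\le n}(2^{\nu k}\varepsilon^{\nu-1})^\alpha+n^4\Big)=O\big((2^n\varepsilon)^{\alpha\nu}\varepsilon^{-\alpha}+n^4\big)=o(\varepsilon^{-\alpha}).$$
The total number of trials obeys the same bound, so Proposition 3.2 gives the estimate on $N_C(\varepsilon)$. ∎

**Remark 4.3** The estimates in (iii) are asymptotic: we give no bound on $k_0$ in general. When $\nabla g$ is $\beta$-Lipschitz continuous on $\mathcal H$, the same proof gives uniform bounds.

Put $\bar R=1+\|p_0-\bar p\|$, and suppose that every $\theta_k$ exceeds a large absolute multiple of $1+\beta^2+\beta\bar R^2$. Since $D(x)\le\beta\|x-x_0\|^2/2$, the radius of $V$ can be a large multiple of $\bar R$. As $a_k\le\bar R$, (20) holds from $k=1$ and gives $S_k\le28\bar R$. By (17)–(19), Proposition 3.3 then applies to every call.

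The first $k$ cycles thus use $O(\sqrt{\beta2^k}+k^4)$ evaluations of $g$ and $O(2^k)$ proximal steps. Since $B$ is $(1+\beta)$-Lipschitz continuous, (21) and (22) give $\|e_k\|=O(2^{-k}\bar R)$ as soon as $2^{k^2-k}\ge1+\beta$. All these constants are absolute.

### 4.3 Sharpness of the rates

Under the hypothesis of Theorem 4.2(iii), the best certified residual is $o(N^{-(1+3\nu)/2})$ after $N$ evaluations of $g$, and $o(N^{-1})$ after $N$ proximal steps. For $\nu\ge1/3$, it is also $o(N^{-1})$ after $N$ projections. We show that none of these statements can be improved.

Consider a deterministic method which knows two of the data $g$, $f$, $C$ completely. It accesses the third through queries, which are evaluations of $g$, proximal steps or projections, respectively. From the first $N$ answers, it produces a pair $p^{[N]}$ and its next query. The proof below takes direct sums of classical hard instances [22, 23].

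**Proposition 4.4** *Let $\mathcal H$ be infinite-dimensional, let $\nu\in\,]0,1]$, and let $(\varpi_N)$ be any positive sequence tending to zero. The following statements hold for every such method.*

(i) *Let $f=0$ and $C=\mathcal H$. There is a finite convex function $g$, having a minimizer and a $\nu$-Hölder continuous gradient on $\mathcal H$, such that*
$$\operatorname{res}(p^{[N]})\ge\varpi_NN^{-(1+3\nu)/2}\quad\text{for infinitely many }N.$$

(ii) *Write $\mathcal H=\mathcal K\times\mathcal K$, let $F$ be the diagonal, and let $g=0$ and $C=F$. There is a closed affine subspace $E$ meeting $F$ such that, for $f=\iota_E$,*
$$\operatorname{res}(p^{[N]})\ge\varpi_NN^{-1}\quad\text{for infinitely many }N.$$
*The same is true when $f=\iota_F$ is known and $C=E$ is queried.*

*All these instances satisfy Assumption 1.2.*

*Proof.* Choose integers $2\le n_1<n_2<\cdots$ such that $\varpi_{n_i-1}\le4^{-i-1}$. Fix mutually orthogonal infinite-dimensional closed subspaces $\mathcal H_i$ of $\mathcal H$ in case (i), and of $\mathcal K$ in case (ii). The instance depends on orthonormal vectors $o_{i,1},\dots,o_{i,n_i}\in\mathcal H_i$. We denote by $\xi_{i,l}$ the coordinate of a point along $o_{i,l}$.

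These vectors are chosen during the run. When the $m$th query is made, choose $o_{i,m}$ for each $i$ with $n_i\ge m$. Take it orthogonal to the earlier $o_{i,l}$, to the first $m$ query points, and to the first components of $p^{[0]},\dots,p^{[m-1]}$. In case (ii), orthogonality is required to both $\mathcal K$-components of these points.

The $m$th query point then has $\xi_{i,l}=0$ for $l\ge m$, and the first component of $p^{[n_i-1]}$ has $\xi_{i,n_i}=0$. We check below that the $m$th answer does not depend on the vectors $o_{i,l}$ with $l>m$. The construction is therefore consistent.

(i) Let $h_i=2^{-i}n_i^{-3/2}$, and let $\Sigma_i$ be the set of $\pi\in\mathbb R^{n_i}$ with $\pi\ge0$ and $\sum_l\pi_l\le1$. Set $g=\sum_ig_i$, where
$$g_i(x)=2^{-i}h_i^{1+\nu}\max_{\pi\in\Sigma_i}\Big(\langle\pi,\zeta\rangle-\tfrac12\|\pi\|^2\Big),\qquad\zeta_l=n_i+1-l-\frac{\xi_{i,l}}{h_i}.$$
The maximizer is $\pi=P_{\Sigma_i}\zeta$. It has the form $\pi_l=\max\{\zeta_l-\vartheta,0\}$, where $\vartheta\ge0$, and $\sum_l\pi_l=1$ if $\vartheta>0$. Moreover,
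$$\nabla g_i(x)=-2^{-i}h_i^\nu\sum_l\pi_l\,o_{i,l}.$$
Thus $\|\nabla g_i\|\le2^{-i}$ and
$$\|\nabla g_i(x)-\nabla g_i(x')\|\le2^{-i}h_i^\nu\min\{2,\|x-x'\|/h_i\}\le2^{1-i}\|x-x'\|^\nu.$$
Each $g_i$ is nonnegative and vanishes when $\xi_{i,l}=(n_i+1-l)h_i$ for all $l$. These coordinates define a vector of $\mathcal H_i$ of norm at most $2^{-i}$. Hence $g$ is finite, has a minimizer, and has a $\nu$-Hölder continuous gradient.

At the $m$th query point, and for $l>m$, we have $\zeta_l-\vartheta\le\zeta_m-1-\vartheta\le\pi_m-1\le0$. So $\pi_l=0$, which proves consistency.

Now let $N=n_i-1$ and $p^{[N]}=(x,u)$. At $x$ we have $\zeta_{n_i}=1$, so $\sum_l\pi_l=1$ whether or not $\vartheta=0$. Hence $\|\pi\|\ge n_i^{-1/2}$. Since $f=0$, the residual is infinite unless $u=0$. Using $n_i\le2N$, we get
$$\operatorname{res}(p^{[N]})\ge\|\nabla g_i(x)\|\ge4^{-i}n_i^{-(1+3\nu)/2}\ge4^{-i-1}N^{-(1+3\nu)/2}.$$

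(ii) Define the constants $\xi_{i,0}=2^{-i}n_i^{-1/2}$. Let $E_1\subset\mathcal K$ be given by the equations $\xi_{i,l}=\xi_{i,l-1}$, for all $i$ and all odd $l\in\{1,\dots,n_i\}$. Define $E_2$ in the same way with even $l$, and let $E=E_1\times E_2$. The vector $\sum_{i,l}\xi_{i,0}\,o_{i,l}$ lies in $E_1\cap E_2$. So $E$ meets $F$, and there is a Kuhn-Tucker pair with $u=0$.

The projections onto $E_1$ and $E_2$ average pairs of adjacent coordinates, except that $P_{E_1}$ sets $\xi_{i,1}$ to $\xi_{i,0}$. At the $m$th query they change only coordinates with $l\le m$, which proves consistency.

Let $N=n_i-1$, let $(x^1,x^2)$ be the first component of $p^{[N]}$, and let $y=(x^1+x^2)/2$. If the residual is finite, then $(x^1,x^2)\in C$, and the residual is at least the distance from this point to $\operatorname{dom}f$. For both choices of $(C,f)$, this distance is at least $\operatorname{dist}((y,y),E)$. The point $y$ has $\xi_{i,n_i}=0$, so the Cauchy-Schwarz inequality gives
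$$\operatorname{dist}\big((y,y),E\big)^2\ge\frac12\sum_{l=1}^{n_i}(\xi_{i,l}-\xi_{i,l-1})^2\ge\frac{\xi_{i,0}^2}{2n_i}=\frac{4^{-i}}{2n_i^2}.$$
Hence $\operatorname{res}(p^{[N]})\ge4^{-i-1}/N$. In both cases, the choice of $n_i$ completes the proof. ∎

## 5. APPLICATION TO IMAGE RESTORATION

Let $x\in\mathbb R^d$ be a vector of frame coefficients, and let $\Lambda$ be the composition of a synthesis operator and a blur. As in [1], take
$$f(x)=\sum_{l=1}^d\omega_l|x_l|^{s_l},\qquad g(x)=\sum_i\psi_i\big((\Lambda x)_i\big),$$
with $\omega_l>0$ and $s_l\ge1$. The set $C$ may, for instance, restrict the range of the synthesized image.

For observations $z_i>0$, consider the following data terms, each equal to $+\infty$ outside the indicated domain.

| Model | $\psi_i(t)$ | Domain |
|---|---|---|
| Signal-dependent Gaussian noise, $\alpha_1>0$, $\alpha_0\ge0$ | $\dfrac{(t-z_i)^2}{2(\alpha_1t+\alpha_0)}$ | $t>-\alpha_0/\alpha_1$ |
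| Poisson noise | $t-z_i\ln t$ | $t>0$ |
| Square-root variance stabilization | $(\sqrt t-\sqrt{z_i})^2$ | $t\ge0$ |
| Entropy | $t\ln(t/z_i)-t$ | $t\ge0$ |

None of these functions has a Lipschitz-continuous derivative. The last two are finite at a boundary point where the derivative blows up, so a bound on the objective does not keep a point away from the singularity.

**Corollary 5.1** *Let $I_i=\operatorname{int}\operatorname{dom}\psi_i$, and suppose that $x_0\in C$ satisfies $(\Lambda x_0)_i\in I_i$ for all $i$. For each of the above models, Algorithm 4.1 converges to a minimizer of $f+g$ over $C$. It certifies a residual of at most $\varepsilon$ after $o(\varepsilon^{-1/2})$ evaluations of $g$, and $o(\varepsilon^{-1})$ proximal steps and projections.*

*Proof.* Each $\psi_i$ belongs to $\Gamma_0(\mathbb R)$, is bounded below, is of class $C^2$ on $I_i$, and has no subgradient outside $I_i$. The condition on $x_0$ permits the use of the subdifferential chain rule. Hence $\operatorname{dom}\partial g=\Lambda^{-1}(\prod_iI_i)$. This set is open, so it equals $\Omega$. Thus Assumption 1.2(i) holds, and $\nabla g$ is locally Lipschitz-continuous on $\Omega$.

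Since $f$ is finite and coercive, a solution exists, and the sum rule gives Assumption 1.2(ii). Theorem 4.2 applies with $\nu=1$. ∎

The limit minimizes the original criterion. Indeed, $g_{\theta_k}$ coincides with $g$ near $\bar x$ for large $k$, so no approximation error remains.

## 6. CONCLUSION

We have modified the nested method of [1] so that it converges strongly under Assumption 1.2, with no modulus of continuity for $\nabla g$ and no unspecified inner iteration counts. When $\nabla g$ is Hölder continuous near the limit, the numbers of evaluations of $g$ and of proximal steps have the smallest asymptotic orders that a deterministic method can guarantee in infinite dimension. The same holds for the number of projections when $\nu\ge1/3$; we do not claim this for smaller $\nu$. The numerical constants were chosen to simplify the proofs, and the practical performance of the method has not been tested.

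## REFERENCES

[1] N. Pustelnik, C. Chaux and J.-C. Pesquet, "A constrained forward-backward algorithm for image recovery problems," *Proc. EUSIPCO*, 2008.

[2] C. Chaux, J.-C. Pesquet and N. Pustelnik, "Nested iterative algorithms for convex constrained image recovery problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[3] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.*, vol. 25, 2017.

[4] J. Chen and I. Loris, "On starting and stopping criteria for nested primal-dual iterations," *Numer. Algorithms*, vol. 82, 2019.

[5] J. Y. Bello Cruz and T. T. A. Nghia, "On the convergence of the forward-backward splitting method with linesearches," *Optim. Methods Softw.*, vol. 31, 2016.

[6] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," *SIAM J. Optim.*, vol. 27, 2017.

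[7] P. Latafat, A. Themelis, L. Stella and P. Patrinos, "Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient," *Math. Program.*, 2025.

[8] H. H. Bauschke, J. Bolte and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, 2017.

[9] "FISTA converges only weakly," arXiv:2612.10287.

[10] Yu. Nesterov, "Universal gradient methods for convex optimization problems," *Math. Program.*, vol. 152, 2015.

[11] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, vol. 159, 2016.

[12] Y. Wu, Y. Ouyang, Z. Zhang and Q. Luo, "Universal and parameter-free gradient sliding for composite optimization," arXiv:2603.23492.

[13] N. T. Nguyen and A. Gasnikov, "Sliding methods for Hölder-smooth convex-concave minimax optimization with bilinear coupling," arXiv:2608.03846.

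[14] Q. Lin and Y. Xu, "Inexact accelerated proximal gradient method with line search and reduced complexity for affine-constrained and bilinear saddle-point structured convex problems," arXiv:2201.01169.

[15] G. Lan, Y. Ouyang and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139.

[16] "Optimal oracle complexity of saddle-point problems with nonlinear coupling," arXiv:2612.50851.

[17] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[18] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *J. Math. Anal. Appl.*, vol. 48, 1974.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

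[20] J. Renegar, "'Efficient' subgradient methods for general convex optimization," *SIAM J. Optim.*, vol. 26, 2016.

[21] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, vol. 38, 2000.

[22] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[23] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems*, 2016.
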